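# Approximating Minimax Regret within a Polylogarithmic Factor in MDPs with Independent Deterministic Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax regret is a less conservative objective than *maximin* for uncertain Markov Decision Processes (MDPs). It is hard to optimize, and the myopic surrogates used in its place have no multiplicative guarantee. We study models in which nature chooses a transition and reward sample independently at each epoch, the sample is observed after the action, and each sample has deterministic transitions. These are the finite-state systems driven by an observed disturbance, such as inventory control with uncertain demand. Minimizing regret over deterministic history-dependent policies is PSPACE-hard in these models.

We introduce Two Rival Regret (TRR), a surrogate computed by dynamic programming over triples of states. We prove that it determines the minimax regret within a factor $O(\log|\mathcal A|+\log|\mathcal S|\log H)$, where $\mathcal A$, $\mathcal S$ and $H$ are the actions, states and horizon. This gives a polynomial-time algorithm that returns a policy and a lower bound certifying that factor, with no additive error. The best Markov policy, even a randomized one, can be worse than optimal by a factor $\Omega(H)$. Finally, under the Exponential Time Hypothesis, no polynomial-time computable surrogate is within a constant factor of the minimax regret.

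## 1. Introduction

When the transitions and rewards of an MDP are not known exactly, one policy has to serve for many possible models. The *maximin* objective judges a policy by its worst value, and dynamic programming optimizes it when the uncertainties are independent (Iyengar, 2005; Nilim & El Ghaoui, 2005). The *minimax regret* objective compares the policy, in each model, with the best policy for that model (Savage, 1954; Regan & Boutilier, 2009; Xu & Mannor, 2009). It is less conservative, but much harder to optimize.

Ahmed, Varakantham, Lowalekar, Adulyasak, and Jaillet (2017) studied minimax regret when both transitions and rewards are given by samples. They reported that they could not exploit independence for regret itself. They proposed two surrogates, Cumulative Expected Myopic Regret (CEMR) and One Step Regret (OSR), which did well in experiments but have no approximation ratio. Their work raises a basic question: *is there a surrogate that dynamic programming can optimize and that provably approximates the minimax regret?*

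We answer this question for models with the structure of their inventory benchmark: samples are independent across epochs, and a sample determines the next state. We assume that the agent observes each sample after acting. Rewards and dynamics are otherwise arbitrary.

The natural exact dynamic program records, for every state, the best reward with which that state could have been reached. It therefore has exponentially many positions. We show that planning against just two competing trajectories loses only a polylogarithmic factor, provided nature may overwrite either trajectory with the other. Our contributions are the following, with logarithms in base 2.

- We define TRR and prove that the minimax regret lies between TRR and $\kappa$ times TRR (Theorem 1), where
$$\kappa=\lceil\log|\mathcal A|\rceil+\min\big\{\lceil\log|\mathcal S|\rceil\,\lceil\log H\rceil,\ |\mathcal S|-1\big\}.$$
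- We give a polynomial-time algorithm with approximation ratio $(1+\varepsilon)\kappa$ (Theorem 2). To our knowledge, no polynomial-time multiplicative guarantee was previously known for this problem.
- We show that restricting to Markov policies costs a factor $\Theta(H)$ in the worst case (Proposition 6). Thus no method that returns a Markov policy, including those of Ahmed et al., can match our ratio.
- We prove that, under the Exponential Time Hypothesis, the minimax regret of an input of size $Z$ cannot be approximated in polynomial time within $o(\log\log Z)$ (Theorem 3).

Section 2 describes the model, and Section 3 defines TRR and states the main theorems. Section 4 computes TRR, and Section 5 converts its solution into a policy. Sections 6 and 7 treat Markov policies and hardness. Related work and conclusions are in Sections 8 and 9.

## 2. Background: Uncertain MDPs with Independent Samples

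An uncertain MDP is a tuple
$$\langle\mathcal S,\mathcal A,\xi^0,\dots,\xi^{H-1},s_0\rangle ,$$
where $s_0$ is the start state, $|\mathcal A|\ge2$, and $\xi^t$ is a nonempty, explicitly listed set of samples for epoch $t$. A sample $q$ has a transition function $T_q:\mathcal S\times\mathcal A\to\mathcal S$ and a reward function $R_q:\mathcal S\times\mathcal A\to\mathbb Z$. Rewards are written in binary and have absolute value at most $R_{\max}\ge1$. Rational rewards and a discount factor can be absorbed by scaling. We write $Q=\max_t|\xi^t|$.

At epoch $t$ the agent is in a state $s$ and takes an action $a$. Nature then reveals some $q\in\xi^t$, and the agent receives $R_q(s,a)$ and moves to $T_q(s,a)$. In inventory control, $s$ is the stock, $a$ is the order and $q$ is the demand. A *policy* maps the samples revealed so far to an action.

The interval $[i,j]$ consists of epochs $i,\dots,j-1$. A *trajectory* $x$ on $[i,j]$ is a start state and a sequence of actions. Once the samples are fixed, it has states $x_i,\dots,x_j$ and a total reward $R(x)$. Trajectories that we compare always use the same samples.

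Let $w\in\xi^t\times\dots\times\xi^{H-1}$. We write $v_t^*(s,w)$ for the largest reward of a trajectory on $[t,H]$ from $s$. We write $v_t(s,\pi,w)$ for the reward of a policy $\pi$ started in $s$ at epoch $t$. The regret of a policy and the minimax regret are
$$reg(\pi)=\max_w\big[v_0^*(s_0,w)-v_0(s_0,\pi,w)\big],\qquad reg^*=\min_\pi reg(\pi).$$

The minimum is over all deterministic history-dependent policies, which include the deterministic Markov policies. Since there are finitely many $w$, $reg^*$ is also the best regret that a randomized policy can guarantee with probability one. The *expected* regret of a randomized policy can be smaller, and we do not approximate that quantity.

## 3. Preliminaries

We first measure how much better one state can be than another.

**Definition 1** *The gap from $s$ to $u$ is given by $d_H(s,u)=0$ and*
$$d_t(s,u)=\max_b\min_a\max_{q\in\xi^t}\Big[R_q(u,b)-R_q(s,a)+d_{t+1}\big(T_q(s,a),T_q(u,b)\big)\Big].$$

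This is the loss of an agent in $s$ against a competitor in $u$ who announces each action first.

**Proposition 1** *For all $t,s,u$:*

1. *$v_t^*(u,w)-v_t^*(s,w)\le d_t(s,u)$ for every $w$;*
2. *$d_t(s,u)\le\max_w[v_t^*(u,w)-v_t(s,\pi,w)]$ for every policy $\pi$;*
3. *$d_t(s,s)=0$.*

**Proof.** We use backward induction. All three statements are trivial at $t=H$. Write $s'=T_q(s,a)$ and $u'=T_q(u,b)$.

For (1), let $w=qw'$. Let $b$ be an optimal first action from $u$ on $w$, and let $a$ be the minimizing reply to $b$ in Definition 1. Then
$$v_t^*(u,w)-v_t^*(s,w)\le R_q(u,b)-R_q(s,a)+v_{t+1}^*(u',w')-v_{t+1}^*(s',w'),$$
which is at most $d_t(s,u)$ by induction.

For (2), let $b$ be the maximizer in Definition 1, let $a$ be the first action of $\pi$, and let $q$ be the maximizer for this pair. Then $d_t(s,u)\le R_q(u,b)-R_q(s,a)+d_{t+1}(s',u')$. Apply the induction hypothesis to the continuation of $\pi$ after $q$, and use $R_q(u,b)+v^*_{t+1}(u',w')\le v_t^*(u,qw')$.

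For (3), the reply $a=b$ gives $d_t(s,s)\le0$, and (1) gives $d_t(s,s)\ge0$. ■

**Definition 2** *The myopic regret of $(s,a)$ against $(u,b)$ under $q\in\xi^t$ is*
$$\rho_q(s,a;u,b)=R_q(u,b)-R_q(s,a)+d_{t+1}\big(T_q(s,a),T_q(u,b)\big)-d_t(s,u).$$

CEMR uses only a difference of immediate rewards, whereas $\rho$ also includes the change in the gap. The myopic regrets of a trajectory $x$ against a trajectory $z$ on $[i,j]$ telescope:
$$\sum\rho=R(z)-R(x)+d_j(x_j,z_j)-d_i(x_i,z_i).\tag{1}$$

**Definition 3** *A rival is a pair $c=(u,y)$, consisting of a state $u$ and an integer debt $y\ge0$. A position $(s,c_1,c_2)$ consists of the agent's state and two rivals. Epoch $t$ of the two rival game has four steps.*

1. *Nature may overwrite one rival with a copy of the other.*
2. *Nature announces actions $b_1,b_2$ for the rivals.*
3. *The agent chooses an action $a$.*
4. *Nature chooses $q\in\xi^t$. The agent moves to $T_q(s,a)$, and a rival $(u,y)$ with action $b$ becomes*
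$$\Big(T_q(u,b),\ \max\{0,\ y+\rho_q(s,a;u,b)\}\Big).\tag{2}$$

*The agent wins with budget $r$ if no debt ever exceeds $r$. The Two Rival Regret $trr$ is the least budget with which the agent can win from the start position $(s_0,(s_0,0),(s_0,0))$.*

A strategy in this game is not a policy, because it relies on the rivals' announcements. Nevertheless, the value of the game determines the minimax regret up to the factor $\kappa$.

**Theorem 1** *For every uncertain MDP as in Section 2, $\ trr\le reg^*\le\kappa\cdot trr$.*

**Theorem 2** *Given such an MDP and $\varepsilon\in(0,1]$, one can compute an integer $L$ and a policy $\pi$ with*
$$L\le reg^*\le reg(\pi)\le(1+\varepsilon)\,\kappa\,L.$$
*The computation, and each step of executing $\pi$, take time polynomial in the input size and $1/\varepsilon$.*

Sections 4 and 5 prove both theorems.

## 4. TRR Minimizing Solution

Fix a budget $r$, and consider only positions whose debts are at most $r$. Let $W_H$ contain all of them. For $t<H$, let $P_t$ contain the positions with the following property: for all $b_1,b_2$ there is an $a$ such that, for all $q\in\xi^t$, the next position is in $W_{t+1}$. The winning positions at epoch $t$ are
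$$W_t=\big\{(s,c_1,c_2):\ (s,c_1,c_2),\ (s,c_1,c_1),\ (s,c_2,c_2)\in P_t\big\}.$$
These sets are closed under overwriting:
$$(s,c_1,c_2)\in W_t\implies(s,c_1,c_1),\ (s,c_2,c_2)\in W_t.\tag{3}$$
Backward induction computes them, together with a *winning reply* $a$ for each winning position and each $(b_1,b_2)$, in
$$O\big(H\,|\mathcal S|^3|\mathcal A|^3Q\,(r+1)^2\big)\tag{4}$$
operations. Section 5.5 removes the dependence on $r$.

**Proposition 2** *If $reg^*\le r$, then the start position is in $W_0$. Hence $trr\le reg^*$.*

**Proof.** Fix a policy $\sigma$ with regret at most $r$. For a sequence $h$ of samples for the first $t$ epochs, let $s_h$ be the state that $\sigma$ reaches and let $\sigma_h$ be its continuation. Call a rival $(u,y)$ *covered at $h$* if
$$y-d_t(s_h,u)+v_t^*(u,w)\le v_t(s_h,\sigma_h,w)+r\qquad\text{for all }w.$$
We establish three facts.

(a) *A covered rival has $y\le r$.* This follows from Proposition 1(2) with $\pi=\sigma_h$.

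(b) *Every rival $(u,0)$ is covered.* By Proposition 1(1), $v_t^*(u,w)-d_t(s_h,u)\le v_t^*(s_h,w)$. A trajectory can imitate $\sigma$ on $h$ and then act optimally on $w$. Since $\sigma$ has regret at most $r$ on $hw$, this gives $v_t^*(s_h,w)\le v_t(s_h,\sigma_h,w)+r$.

(c) *If $(u,y)$ is covered at $h$ and the agent plays $a=\sigma(h)$, then for all $b$ and $q$ the updated rival $(u',y')$ is covered at $hq$.* If $y'=0$, apply (b). Otherwise $y'=y+\rho_q(s_h,a;u,b)$, and for every $w'$,
$$\begin{aligned}
y'-d_{t+1}(s_{hq},u')+v_{t+1}^*(u',w')
&=y-d_t(s_h,u)+R_q(u,b)+v_{t+1}^*(u',w')-R_q(s_h,a)\\
&\le y-d_t(s_h,u)+v_t^*(u,qw')-R_q(s_h,a)\\
&\le v_t(s_h,\sigma_h,qw')-R_q(s_h,a)+r\\
&=v_{t+1}(s_{hq},\sigma_{hq},w')+r.
\end{aligned}$$

Now let the agent play $\sigma$ and ignore the announcements. Both rivals start covered by (b). Overwriting preserves this, and so does each update, by (c). By (a), no debt exceeds $r$. ■

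## 5. Regret Minimizing Solution

Fix a budget $r$ for which the start position is in $W_0$. We construct a policy with regret at most $\kappa r$. The policy simulates many copies of the game on the observed samples, and the agents of some copies serve as the rivals of others. There are three steps.

1. We express a guarantee over an interval in a form that can be concatenated in time at no extra cost (Section 5.1).
2. We merge $2^\ell$ policies into one at cost $\ell r$ (Proposition 3).
3. We double the length of the intervals that we can handle, by merging one policy for each possible midpoint of the competing trajectory (Proposition 4).

Throughout, $\mu=\lceil\log|\mathcal A|\rceil$ and $\lambda=\lceil\log|\mathcal S|\rceil$.

### 5.1 Allowances

An *allowance* $M$ assigns a value $M_t(s,u)\in\mathbb Z\cup\{+\infty\}$ to each time $t$ and pair of states. The product of two allowances is
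$$(M\otimes M')_t(s,u)=\min_m\big[M_t(s,m)+M'_t(m,u)\big].$$
This product is associative. We write $M^k$ for the $k$-th power, where $M^0_t(s,u)$ is $0$ if $s=u$ and $+\infty$ otherwise.

**Definition 4** *A trajectory $x$ $M$-follows a trajectory $z$ on $[i,j]$ if*
$$R(z)-R(x)+M_j(x_j,z_j)\le M_i(x_i,z_i).$$
*The condition holds vacuously when the right side is infinite.*

Intuitively, the initial allowance pays for the loss on the interval and for the allowance that remains. Adding the defining inequalities gives two rules.

- **Concatenation.** If $x$ $M$-follows $z$ on two consecutive intervals, then it $M$-follows $z$ on their union.
- **Composition.** Suppose that $x$ $M$-follows $x'$ and $x'$ $M'$-follows $z$ on $[i,j]$. If $x'_i$ attains the minimum in $(M\otimes M')_i(x_i,z_i)$, then $x$ $(M\otimes M')$-follows $z$.

The game defines the allowance
$$N_t(s,u)=d_t(s,u)+r-\max\big\{y:(s,(u,y),(u,y))\in W_t\big\},\tag{5}$$
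with $N_t(s,u)=+\infty$ if there is no such $y$. We have $N_H=0$ and $N_0(s_0,s_0)\le r$. Hence $N^k_H\ge0$ and $N^k_0(s_0,s_0)\le kr$. For trajectories that start in $s_0$, it follows that
$$x\ \ N^k\text{-follows}\ \ z\text{ on }[0,H]\implies R(z)-R(x)\le kr.\tag{6}$$

### 5.2 Merging Policies

**Proposition 3** *Fix an interval $[i,j]$, states $s,u$, and a nonempty list of at most $2^\ell$ policies started in $u$ at epoch $i$. There is a policy started in $s$ whose trajectory $N^\ell$-follows each of their trajectories, for all samples. It runs $2^\ell-1$ copies of the game and reads only the current actions of the given policies.*

**Proof.** Repeat policies so that there are exactly $2^\ell$. If $N_i^\ell(s,u)=+\infty$, any policy will do, so assume this value is finite. For $\ell=0$ we then have $s=u$, and we copy the given policy.

For $\ell=1$, let $y$ attain the maximum in (5) for $N_i(s,u)$. Start the game at $(s,(u,y),(u,y))\in W_i$. At each epoch, announce the actions of the two given policies and play the winning reply. These actions depend only on past samples, so this defines a policy. Let $x$ be its trajectory.

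Let $z$ be the trajectory of either given policy, and let $y'$ be the debt of its rival at time $j$. By (1) and (2),
$$y'\ge y+R(z)-R(x)+d_j(x_j,z_j)-d_i(s,u).$$
The final position is in $W_j$, so (3) gives $(x_j,(z_j,y'),(z_j,y'))\in W_j$. Therefore
$$N_j(x_j,z_j)\le d_j(x_j,z_j)+r-y'\le N_i(s,u)-R(z)+R(x),$$
as required.

For $\ell>1$, let $m$ attain the minimum in $(N\otimes N^{\ell-1})_i(s,u)$. By induction, merge each half of the list into one policy started in $m$. Then merge these two policies into one started in $s$, and apply composition. ■

### 5.3 Doubling the Interval

Merging all $|\mathcal A|^H$ action sequences would give only the factor $H\mu$. The next proposition does much better. It guesses the state of the competing trajectory at the midpoint of the interval, in the manner of Savitch (1970). Concatenation then lets both halves use the same allowance.

**Proposition 4** *Let $\ell\ge0$ and $j-i\le2^\ell$. For all states $s,u$ there is a policy $\Pi(\ell,[i,j],s,u)$, started in $s$, with the following property. For all samples, its trajectory $N^{\mu+\ell\lambda}$-follows every trajectory on $[i,j]$ that starts in $u$.*

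**Proof.** Empty intervals are trivial. For $\ell=0$, a trajectory from $u$ is a single action. We merge the $|\mathcal A|$ constant policies by Proposition 3.

For $\ell\ge1$, split the interval at $\tau=\min\{j,\,i+2^{\ell-1}\}$. Put $M=N^{\mu+(\ell-1)\lambda}$, and let $m$ attain the minimum in $(N^\lambda\otimes M)_i(s,u)$. For each guess $g\in\mathcal S$, define a policy $\gamma_g$ started in $m$:

- On $[i,\tau]$, run $\Pi(\ell-1,[i,\tau],m,u)$. Let $m'$ be the state reached.
- On $[\tau,j]$, run $\Pi(\ell-1,[\tau,j],m',g)$.

Let $\Pi(\ell,[i,j],s,u)$ be the merge of these $|\mathcal S|\le2^\lambda$ policies, started in $s$.

Fix the samples and a trajectory $z$ from $u$, and take $g=z_\tau$. By induction, the trajectory of $\gamma_g$ $M$-follows $z$ on both parts. By concatenation, it does so on $[i,j]$. The merged policy $N^\lambda$-follows every guess policy, including this one. By composition, it $(N^\lambda\otimes M)$-follows $z$. ■

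**Corollary 1** *The policy $\Pi(\lceil\log H\rceil,[0,H],s_0,s_0)$ has regret at most $(\mu+\lambda\lceil\log H\rceil)\,r$. It can be executed with $O(|\mathcal S|^3\log H+|\mathcal S|^2|\mathcal A|)$ simultaneous copies of the game.*

**Proof.** The regret bound is (6), applied to an optimal trajectory.

Unfolding the recursion would create quasi-polynomially many simulations. However, a recursive call depends only on its level, its interval, two states, and the samples inside that interval. Calls with the same arguments can therefore be shared.

At each level, exactly one interval of the recursion contains the current epoch. From the start of that interval, simulate its policies for all $|\mathcal S|^2$ pairs $(s,u)$. A policy at level $0$ runs fewer than $2|\mathcal A|$ games. A policy at a higher level runs fewer than $2|\mathcal S|$ games, and reads the actions of its guess policies from the level below. In each epoch, compute all actions from level $0$ upward, play the top action, and update every simulation with the revealed sample. ■

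### 5.4 A Bound Independent of the Horizon

For very long horizons, a different arrangement of the games is better.

**Proposition 5** *There is a policy with regret at most $(\mu+|\mathcal S|-1)\,r$ that runs $O(|\mathcal S|^2+|\mathcal S||\mathcal A|)$ simultaneous copies of the game.*

The proof is in Appendix A. Taking $r=trr$ in Corollary 1 and Proposition 5 gives $reg^*\le\kappa\cdot trr$. With Proposition 2, this proves Theorem 1.

### 5.5 Rounding the Rewards

The running time (4) depends on the budget, which can be exponentially large. We therefore round the rewards at the scale of a guess for the regret.

Let $\delta=\varepsilon/2$. For an integer $L\ge0$, put
$$\eta=1+\lfloor\delta L/H\rfloor,\qquad r=\lfloor(1+\delta)L/\eta\rfloor .$$
The procedure Test$(L)$ replaces every reward $R$ by $\lfloor R/\eta\rfloor$. It passes if the agent wins the game of this rounded model with budget $r$.

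**Algorithm 1: ApproximateRegret()**

```
lo ← −1;  hi ← 2·H·Rmax
while hi − lo > 1 do
    L ← ⌊(lo + hi)/2⌋
    if Test(L) passes then hi ← L else lo ← L
from the game solved by Test(hi), build the policy π of
    Corollary 1 or Proposition 5, whichever has the smaller bound
return (hi, π)
```

**Proof of Theorem 2.** Each reward exceeds $\eta$ times its rounded value by an amount in $[0,\eta-1]$. Thus the reward difference of any two trajectories is within $H(\eta-1)\le\delta L$ of $\eta$ times their rounded difference.

If $reg^*\le L$, the minimax regret of the rounded model is therefore at most $(1+\delta)L/\eta$. It is an integer, so it is at most $r$, and Test$(L)$ passes by Proposition 2.

Since $0\le reg^*\le2HR_{\max}$, the algorithm maintains two invariants: $lo<reg^*$, and Test$(hi)$ passes. At termination, $L=hi=lo+1\le reg^*$. The returned policy has regret at most $\kappa r$ in the rounded model. As $\kappa\ge1$,
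$$reg(\pi)\le\eta\kappa r+\delta L\le(1+\delta)\kappa L+\delta L\le(1+\varepsilon)\kappa L.$$

Finally, $\eta>\delta L/H$ gives $r\le(1+\delta)H/\delta$. There are $O(1+\log(HR_{\max}))$ tests. By (4), each takes $O(H^3|\mathcal S|^3|\mathcal A|^3Q/\varepsilon^2)$ operations. The powers of $N$ and their minimizers take $O(\kappa H|\mathcal S|^3)$ further operations. Execution takes polynomial time by Corollary 1 and Proposition 5. ■

### 5.6 Other Uncertainty Sets

The same proofs cover two further descriptions of the uncertainty.

- **Independence across state-action pairs.** Suppose that $\xi^t$ is given as a product of lists, one for each state-action pair, and that the whole sample is observed. The set $\xi^t$ may be exponentially large. But each quantifier over $q$ in the algorithm involves at most three state-action pairs, so the running time remains polynomial.
- **Dependence across epochs.** Suppose that the admissible sample sequences are the source-to-sink paths of an explicit layered graph, and that the agent observes each edge taken. Scenario trees and integer budgets of uncertainty have this form. Index $d$, $W$ and $N$ by nodes in place of epochs, and let $w$ range over the paths from the current node. All trajectories share that node, so the arguments are unchanged.

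## 6. Markov Policies

The methods of Ahmed et al. (2017) return Markov policies, which depend only on the epoch and the current state. We now determine the cost of that restriction.

**Proposition 6**

1. *A deterministic Markov policy with regret at most $H\cdot reg^*$ can be computed in polynomial time.*
2. *For every $H\ge2$, there is a model with $H+1$ states and $H$ actions in which $reg^*\le1$, but every randomized Markov policy has expected regret at least $(H-1)/2$ on some sample sequence.*

**Proof.** (1) Let $c_t(s,a)=\max_{b,\,q\in\xi^t}\rho_q(s,a;s,b)$. Put $C_H=0$ and
$$C_t(s)=\min_a\Big[c_t(s,a)+\max_{q\in\xi^t}C_{t+1}(T_q(s,a))\Big].$$
Let $\pi$ play the minimizing actions. Fix samples $q_0,\dots,q_{H-1}$, let $w_t$ be their suffix from epoch $t$, and let $s_t,a_t$ be the states and actions of $\pi$. Its regret on these samples is
$$\sum_t\big[v_t^*(s_t,w_t)-R_{q_t}(s_t,a_t)-v_{t+1}^*(s_{t+1},w_{t+1})\big].$$
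Expand $v_t^*$ using an optimal first action $b$. By Proposition 1(1) and 1(3), term $t$ is at most $c_t(s_t,a_t)$. Hence $reg(\pi)\le C_0(s_0)$.

Now let $\sigma$ be an optimal policy. Facts (a)–(c) in the proof of Proposition 2, applied to the rival $(s_h,0)$, give $c_t(s_h,\sigma(h))\le reg^*$. Backward induction gives $C_t(s_h)\le(H-t)\,reg^*$.

(2) The states are $s_0,1,\dots,H$, and the actions are $1,\dots,H$. A sample is any pair $(p,f)\in\{1,\dots,H\}^2$, read as a request and a forecast of the next request.

- In $s_0$, action $p$ gives reward $0$ and leads to state $f$. Any other action gives reward $-1$ and stays in $s_0$.
- In a state $k\ne s_0$, the next state is $f$. The reward is $0$ if $p=k$ and $-1$ otherwise.

Let $e_0=1$. For $t\ge1$, let $e_t$ be $1$ if $p_t\ne f_{t-1}$ and $0$ otherwise. The policy that plays the previous forecast loses at most $e_t$ in epoch $t$. Every trajectory loses at least $e_t$ in each epoch, except the one in which it leaves $s_0$. Thus $reg^*\le1$.

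Given a randomized Markov policy $\pi$, choose $p_t$ with $\pi^t(s_0,p_t)\le1/H$, and make all forecasts correct. The optimal reward is $0$. The expected loss of $\pi$ is at least
$$\sum_{t=1}^H(1-1/H)^t\ge\sum_{t=1}^H(1-t/H)=\frac{H-1}2.\qquad■$$

## 7. Hardness of Approximation

Exact optimization remains intractable under our assumptions.

**Proposition 7** *It is PSPACE-hard to distinguish $reg^*\le1$ from $reg^*\ge2$, even with at most two samples per epoch.*

The proof is a standard reduction and is given in Appendix B. It leaves open whether a better surrogate could replace $\kappa$ by a constant. We rule this out under the Exponential Time Hypothesis (ETH) of Impagliazzo and Paturi (2001). ETH states that, for some $\theta>0$, 3-SAT on $n$ variables has no deterministic $O(2^{\theta n})$-time algorithm.

**Theorem 3** *Assume ETH. For every $c\ge1$ there is a $\beta>0$ such that no algorithm running in time $O(Z^c)$ distinguishes $reg^*\le1$ from $reg^*\ge\beta\log\log Z$ on all inputs of sufficiently large size $Z$. In particular, $reg^*$ has no polynomial-time $o(\log\log Z)$-approximation.*

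Repeating a hard instance does not enlarge its gap, because the regret accumulates in both cases. In our construction, a trajectory that has failed more often is allowed to decide later. When the formula is unsatisfiable, being one failure behind is enough to keep pace with the best trajectory.

**Proof.** Fix an integer $k\ge3$. Let $\varphi$ be a 3-CNF formula with $n$ variables and $m=O(n^3)$ clauses, where $n$ is large. Let $C$ be the largest integer with $k^C\le\sqrt n$, and let $\Omega=\{0,1,\dots,k^C\}$.

*Phases.* For $p=1,\dots,C$, put $\ell_p=\lceil n/k^p\rceil\ge\sqrt n$, and choose a prime between $2^{\ell_p}$ and $2^{\ell_p+1}$. The elements of $\Omega$ are distinct modulo this prime. Cut an assignment $\alpha\in\{0,1\}^n$ into $k^p$ blocks of $\ell_p$ bits, padding with zeros. Use the blocks as the coefficients of a polynomial $f_\alpha$ modulo the prime. Distinct assignments give distinct polynomials of degree less than $k^p$, which agree at fewer than $k^p$ points.

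In phase $p$, nature writes $m$ assignments $\alpha^1,\dots,\alpha^m$, one bit per epoch. An element $\omega\in\Omega$ *passes* the phase if each $\alpha^j$ satisfies clause $j$ and
$$f_{\alpha^1}(\omega)=\dots=f_{\alpha^m}(\omega).$$
If $\varphi$ is satisfiable, nature can make every element pass. If it is unsatisfiable, then either a clause check fails or two of the assignments differ. In that case fewer than $k^p$ elements pass.

The value $f_\alpha(\omega)$ is linear in the bits of $\alpha$, with coefficients determined by $\omega$ and the epoch. One element can therefore be checked with $2\ell_p+4$ bits of state. These hold the first value, a running sum and two flags.

*The model.* There are $C+1$ rounds, each of the form
$$\text{choice }0,\ \text{phase }1,\ \text{choice }1,\ \dots,\ \text{phase }C,\ \text{choice }C,\ \text{final epoch}.$$
The state records the number $i$ of earlier rounds that were failed, so $i\le C$ at the start of a round. Only the action at choice $i$ matters. It selects a set $X\subseteq\Omega$ with $|X|\le k^i$, and a larger set counts as empty. In every phase $p>i$, the state checks the elements of $X$ and removes those that do not pass.

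In the final epoch nature names some $\omega^*\in\Omega$. The round is failed, with reward $-1$, unless $\omega^*$ is still in $X$. The set $X$ is then cleared. All other rewards are $0$.

*Size.* During phase $p$, at most $k^{p-1}$ elements are being checked. They need
$$k^{p-1}(2\ell_p+4)\le 2n/k+6\sqrt n$$
bits. The rest of the state, an action and a sample need $O(\sqrt n)$ bits, and the horizon is polynomial in $n$. Thus $Z\le2^{3n/k}$ for large $n$. The model can be built in time $2^{O(n/k)}$, with an absolute constant in the exponent.

*If $\varphi$ is unsatisfiable, then $reg^*\le1$.* Consider the following policy. With no failures it selects $\emptyset$. With $i\ge1$ failures it selects all the elements that passed phase $i$ of the current round. There are fewer than $k^i$ of them, so this is allowed.

We claim that after each round the policy has at most one more failure than the best trajectory. Let $j$ be the least number of failures of any trajectory before a round. If the policy also has $j$, the claim holds after the round. So suppose it has $j+1$.

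- If some trajectory with $j$ failures succeeds, then $\omega^*$ passed every phase $p>j$. The policy therefore selects $\omega^*$, keeps it, and succeeds too.
- Otherwise, every trajectory has at least $j+1$ failures after the round, and the policy has at most $j+2$.

This proves the claim.

*If $\varphi$ is satisfiable, then $reg^*=C+1$.* Fix any policy. Nature writes a satisfying assignment everywhere. In each round it names an element outside the policy's set, which exists because $|\Omega|>k^C$. The policy fails all $C+1$ rounds. The trajectory that selects $\{\omega^*\}$ at choice $0$ of each round never fails.

Since $Z\le2^n$,
$$C+1>\frac{\log n}{2\log k}\ge\frac{\log\log Z}{2\log k}.$$
An $O(Z^c)$-time algorithm for $\beta=1/(2\log k)$ would thus decide 3-SAT in time $2^{O(cn/k)}$. For large enough $k$, this contradicts ETH. ■

Theorem 3 applies to every algorithm that estimates $reg^*$, and hence to every algorithm that certifies its policy as in Theorem 2. It does not exclude a better ratio for an algorithm that returns a policy without an estimate of its regret.

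## 8. Related Work

Two lines of research are closest to this paper: regret in uncertain MDPs, and regret in weighted automata. We discuss them in turn and then credit the techniques we use.

### 8.1 Minimax Regret in Uncertain MDPs

Regan and Boutilier (2009) and Xu and Mannor (2009) treat uncertain rewards with known transitions. For a known feasible set and interval costs, optimizing at the midpoint gives a factor of 2 (Kasperski & Zieliński, 2006). That argument covers neither uncertain transitions nor arbitrary sample sets. For uncertain transitions, Ahmed et al. (2017) relate CEMR to regret by an additive bound that depends on the range of the rewards.

Rigter, Lacerda, and Hawes (2021) give a regret Bellman equation and a value iteration whose backups range over complete models. They state that it is exact under independence across state-action pairs, which is stronger than our assumption, and they give an additive bound otherwise. The decomposition of regret in Proposition 6(1) is of the same kind as theirs.

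Engelen, Junges, Pérez, and Suilen (2026) prove NP- and coNP-hardness of regret minimization in rectangular models with stochastic transitions. Polatov and Sabag (2026) consider finite-state systems with disturbances, and compute the optimal regret against a lookahead benchmark by nested dynamic programming. Our benchmark sees the whole future, and exact optimization against it is PSPACE-hard. Su and Petrik (2023) show that Markov policies can suffer linear regret when one unknown model persists over time. Proposition 6(2) shows that this also happens with independent samples.

### 8.2 Regret in Weighted Automata

Our problem is a finite-horizon form of resolving the choices of a max-plus automaton online. Aminof, Kupferman, and Lampert (2010) decide the zero-regret case in polynomial time. Hunter, Pérez, and Raskin (2017) study regret for several infinite-horizon payoffs. Filiot, Jecker, Lhote, Pérez, and Raskin (2017) prove that deciding a given regret threshold over words of unbounded length is EXPTIME-complete. Boker and Lehtinen (2023) characterize zero regret for several classes of quantitative automata by token games. These works do not give a polynomial-time multiplicative approximation of positive regret.

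### 8.3 Techniques

The closest technique is the two-token game of Bagnol and Kuperberg (2018), who observed that a strategy against two runs can be composed to handle any fixed number of runs. Proposition 3 is a quantitative form of their argument. Lehtinen and Prakash (2025) proved that this game characterizes history-determinism for all parity automata.

Resetting a debt to zero plays a role similar to the Joker move of Kuperberg and Skrzypczak (2015) and its weighted version in Filiot et al. (2017). A bounded set of runs that may be duplicated appears in the notion of width (Kuperberg & Majumdar, 2019). The gap $d$ is a simulation distance (Černý, Henzinger, & Radhakrishna, 2012), used here as a shaping potential (Ng, Harada, & Russell, 1999). The midpoint recursion comes from Savitch (1970), and checking repeated data by fingerprints follows Lipton (1990).

The new step is to combine merging with the midpoint recursion through allowances. Each level of the recursion is then paid for once, however many intervals it contains.

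## 9. Conclusions

For uncertain MDPs with independent, observed, deterministic samples, a dynamic program with two rivals approximates the minimax regret within a polylogarithmic factor. A policy with that guarantee can be computed and executed in polynomial time. Markov policies cannot achieve this factor, and under ETH no efficiently computable surrogate achieves a constant one.

A gap remains between the upper bound $O(\log^2Z)$ and the lower bound $\Omega(\log\log Z)$. Our proofs compare individual trajectories, so they do not extend to expected regret under stochastic transitions or a random start state. We have not evaluated the algorithm experimentally.

## Appendix A. Proof of Proposition 5

A *population* is a set of trajectories that evolves online. It begins with one member in $s_0$. In each epoch, every member announces an action before the sample is revealed. After the epoch, members may be cloned or deleted one at a time, but the last member is never deleted. A clone inherits the past of its parent. The population has *width $k$* if it never has more than $k$ members.

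**Claim.** *For every $k\ge1$ there is an online procedure $F_k$ that reads a population of width $k$ and produces one trajectory $x$ from $s_0$, with $R(x)\ge R(z)-(k-1)r$ for every final member $z$.*

$F_1$ copies the only member.

$F_2$ plays the game from the start position, with the members as rivals. A single member is represented by two identical rivals, so cloning it needs no change. A deletion is handled by overwriting, which keeps the position winning by (3). By (1) and (2), the final debt of a surviving member $z$ is at least $R(z)-R(x)$. That debt is at most $r$.

For $k\ge2$, the procedure $F_{k+1}$ runs one or two copies of $F_k$. Each copy reads a nonempty group of members, and the groups partition the population. Initially there is one copy.

- Suppose there is one copy and a member $z$ is cloned. Duplicate the copy, including its past output. The first copy keeps the old members. The second deletes all members except $z$, and from then on identifies $z$ with the new clone.
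- Suppose there are two copies and a member is cloned. The clone joins its parent's group.
- A deletion is passed to the copy that reads the deleted member. If this would empty a group, that copy is discarded instead.

While there are two groups, each has at most $k$ members, because the other is nonempty. A lone group is either the initial group or the survivor of two groups, and it never grows without splitting. So every copy reads a population of width $k$.

The outputs of the copies form a population of width $2$, which we pass to $F_2$. The total loss is at most $(k-1)r+r$, which proves the claim. At each depth of the recursion the groups are disjoint and nonempty, so $F_k$ runs $O(k^2)$ games at a time.

It remains to build a population of width $|\mathcal S|$ with a nearly optimal member. At time $t$, consider each state $u$ that is reachable under the observed samples. Let $z^u$ be a trajectory of largest reward on $[0,t]$ from $s_0$ to $u$. We maintain one member $x^u$ that $N^\mu$-follows $z^u$ on $[0,t]$. This is trivial at $t=0$.

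In epoch $t$, the member $x^u$ plays $\Pi(0,[t,t+1],x^u_t,u)$. After the sample is revealed, each reachable state $u'$ has a best trajectory that extends some $z^u$ by one action. Choose one, and call $u$ the parent of $u'$. First delete the members $x^u$ for which $u$ is not a parent. Then clone the others, so that each $u'$ has its own copy of its parent's member. The width never exceeds $|\mathcal S|$, and Proposition 4 and concatenation preserve the invariant.

By (6), some final member is within $\mu r$ of the optimal reward. Applying $F_{|\mathcal S|}$ gives a policy with regret at most $(\mu+|\mathcal S|-1)r$. The members run $O(|\mathcal S||\mathcal A|)$ games, and $F_{|\mathcal S|}$ runs $O(|\mathcal S|^2)$. ■

## Appendix B. Proof of Proposition 7

The reduction is in the style of the hardness proofs of Hunter et al. (2017). Take a quantified CNF formula with $n$ variables and $m\ge1$ nonempty clauses. The states are *play*, *safe*, *dead*, and one state for each clause.

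At epoch $0$, the agent moves to *play* or to a clause state of its choice. At epoch $i=1,\dots,n$, the action is read as a bit, and the sample is the value of variable $i$.

- From *play*, the agent moves to *safe* if variable $i$ is existential and the sample differs from the action.
- From a clause state, it moves to *dead* if the sample satisfies that clause.
- In all other cases the state is unchanged.

One last epoch pays $0$ in *play*, $1$ in *safe*, $2$ in a clause state and $-2$ in *dead*. All other rewards are $0$.

Suppose the formula is true. The agent enters *play* and follows a winning existential strategy. If it reaches *safe*, it earns $1$, and the optimum is at most $2$. Otherwise the samples satisfy every clause, so it earns $0$ and the optimum is at most $1$. Hence $reg^*\le1$.

Suppose the formula is false. If a policy enters a clause state, nature satisfies that clause, and the regret is at least $2$. If it enters *play*, nature repeats the policy's bit at each existential variable and follows a winning universal strategy. The policy earns $0$, while the trajectory through a violated clause earns $2$. Hence $reg^*\ge2$. ■
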